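# Lot-sizing with several stocks, upper bounds and fixed charges: approximation schemes beyond total unimodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of nonnegative, nondecreasing separable costs (fixed charges plus linear costs, or step functions) subject to $Ax=b$, $0\le x\le u$, where $A$ is a staircase matrix of fixed width. Lot-sizing with a fixed number of stocks has this form. We give a polynomial-time approximation scheme that satisfies every constraint exactly in two cases: $A$ represents a generalized network with a fixed number of distinct gains, or $A$ is integer with polynomially bounded subdeterminants. For an arbitrary rational matrix of fixed width we obtain the same cost guarantee with exact equations. The lower and upper bounds may then be violated by a fraction $\delta$ of the capacity paid for, and the running time is polynomial in the input length and $1/\delta$.

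**Keywords:** mixed integer programming, lot-sizing, stock fixed costs, staircase systems, approximation schemes.

## 1 Introduction

Lot-sizing with upper bounds and fixed charges on the stock has mostly been studied for a single item, see Atamtürk and Küçükyavuz [1] and Di Summa and Wolsey [5]. In the model of [5] every continuous variable, whether production or stock, has a variable upper bound. We show that this feature gives approximation schemes for systems with any fixed number of stocks, including systems that are not network flows. The problem is

$$\min\Big\{\sum_{j=1}^n f_j(x_j):\ Ax=b,\ 0\le x\le u\Big\},\tag{1}$$

with rational data and optimal value OPT. Each $f_j$ is nonnegative and nondecreasing, and is either a fixed charge plus a linear cost or an explicit step function.

A row of $A$ is *open at $t$* if it has a nonzero entry in a column $j\le t$ and another in a column $j>t$. The *width* $w$ of $A$ is the largest number of rows open at any $t$. For fixed $w$ and $\varepsilon>0$ we prove the following.

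(i) If $A$ is a generalized network matrix with a fixed number of distinct gains, a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in polynomial time.

(ii) If $A$ is integer with subdeterminants at most $\Delta$ in absolute value, such a solution can be found in time polynomial in the input length and $\Delta$.

(iii) For arbitrary rational $A$ and $0<\delta\le1$, one can find, in time polynomial in the input length and $1/\delta$, capacities $0\le v\le u$ and a vector $x$ with
$$\sum_j f_j(v_j)\le(1+\varepsilon)\mathrm{OPT},\qquad Ax=b,\qquad -\delta v\le x\le(1+\delta)v .$$

No assumption is made on the magnitudes of $b$, $u$ or the costs. Case (i) covers a fixed number of items and levels with shared machines and time-invariant yields and deterioration rates. Case (ii) covers network models with a fixed number of side constraints having small integer coefficients. Case (iii) allows any bill of materials and any shared resources, as long as the width is fixed. We do not obtain exact feasibility for arbitrary matrices.

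For one item with arbitrary capacities, fully polynomial schemes are due to van Hoesel and Wagelmans [11] and, for monotone costs, to Chubanov, Kovalyov and Pesch [4]. They rely on the stock being a single number. Federgruen, Meissner and Tzur [7] treat several items under uniform bounds on the data. Frieze and Clarke [8] give a scheme for knapsack problems with a fixed total number of rows, whereas (1) may have arbitrarily many rows.

Bienstock and Muñoz [3] approximate much more general problems of bounded treewidth, but allow a tolerance in every constraint. In (iii) the equations hold exactly, and a variable with $v_j=0$ is exactly zero. We know of no earlier approximation scheme covering any of the classes (i)–(iii).

The difficulty is that the stock vector can take exponentially many values, and rounding it destroys the balance equations. We approximate each stock vector of an optimal solution from a constant number of observations on intervals of the horizon. We then show that the remaining errors can all be absorbed by extra capacity on intervals that carry a small fraction of the optimal cost. This step uses Helly's theorem and holds for every matrix.

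In §2 we construct the observations. In §3 we choose the intervals and derive the scheme. Lot-sizing models are treated in §4, and §5 contains some final remarks.

## 2 Windows, designs and boxes

### 2.1 The model

We assume that (1) is feasible, that $A$ has no zero row, and that $w\ge1$ and $\varepsilon\le1$. Put $d=2w$. Constants, and the degrees of polynomials, may depend on $w$ and $\varepsilon$.

A step function is given by breakpoints $0=u_j^0<\dots<u_j^k=u_j$ with nonnegative, nondecreasing costs. Its value $f_j(x_j)$ is the cost of the smallest breakpoint that is at least $x_j$. After scaling, the costs are integers.

It suffices to treat step functions. Indeed, some optimal solution is a vertex of a polytope obtained from that of (1) by lowering upper bounds to breakpoints or to zero. Its nonzero entries are therefore at least $2^{-\mathrm{poly}}$. For a fixed-plus-linear cost, take as breakpoints $0$ and the numbers $u_j(1+\varepsilon)^{-i}$ down to that size. This overestimates the cost, and does so by a factor at most $1+\varepsilon$ at that solution. It remains to rescale $\varepsilon$.

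The numbers $0,\dots,n$ are called *positions*. A *window* is a nonempty set of columns $W=(s,t]=\{s+1,\dots,t\}$, and its *ends* are $s$ and $t$. Let $O_t$ be the coordinate subspace of the rows open at $t$. Put $H_W=O_s+O_t$, so that $\dim H_W\le d$.

Let $b^j$ agree with $b$ in the rows whose first nonzero entry is in column $j$, and be zero elsewhere. Define
$$e_W(x)=\sum_{j\in W}(A_jx_j-b^j).$$
If $Ax=b$, then $e_{(0,t]}(x)\in O_t$ for all $t$, and hence $e_W(x)\in H_W$. Also $e_{(0,n]}(x)=Ax-b$.

A *circuit* of $W$ is a nonzero vector of minimal support in $\{z\in\mathbb R^W: Az\in H_W\}$. A *direction list* is a finite set $\mathcal V_W\subseteq H_W$ such that, for every circuit $z$, the vector $Az$ is zero or a multiple of a member of $\mathcal V_W$. We treat two settings together.

* **(E)** $\delta=0$, and a direction list for each window is part of the input.
* **(T)** $0<\delta\le1$ and $A$ is arbitrary. Here "polynomial" also allows polynomial dependence on $1/\delta$.

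A *design* on $W$ is a vector $v\in\mathbb R^W$ of breakpoints, with cost $f(v)=\sum_{j\in W}f_j(v_j)$. The *join* of several designs is their componentwise maximum. Its cost is at most the sum of their costs. With $\delta_W=\delta|W|/n$, define the polytope
$$Q(v)=H_W\cap\{e_W(x):-\delta_Wv\le x\le(1+\delta_W)v\}.$$
Define $Q^+(v)$ in the same way with $\delta_W+\delta/n$ in place of $\delta_W$.

Fix an optimal solution $x^*$ of polynomial encoding length, and write
$$q_W=e_W(x^*),\qquad f_W=\sum_{j\in W}f_j(x_j^*).$$
A list $\mathcal Y_W$ of designs is *good* if it contains some $v$ with $q_W\in Q(v)$ and $f(v)\le(1+\varepsilon)f_W$. For a single column, the list of all breakpoints is good. We shall compute good lists for all windows in order of length.

### 2.2 An envelope relaxation

The first lemma replaces a list of designs by one polytope whose size does not depend on the list. This prevents the lists from growing along the recursion.

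**Lemma 1** *There is a polynomially bounded number $\nu\ge1$ with the following property. Let $\mathcal Y$ be a list of designs on $W$ such that $S=\bigcup_{v\in\mathcal Y}Q(v)$ is nonempty. In time polynomial in the input and $|\mathcal Y|$, one can compute the vertices of a polytope $P$ with $S\subseteq P\subseteq H_W$ such that:*

*(a) the number and encoding length of the vertices are polynomially bounded, independently of $\mathcal Y$;*

*(b) for all $q\in S$ and $z\in P$, there is a join $v$ of at most $d+2$ members of $\mathcal Y$ with $q+(z-q)/\nu\in Q^+(v)$.*

**Proof.** Linear functions can be maximized over $S$ by linear programming. We always take optimal points that are images of basic solutions.

*Setting (E).* Let $q=e_W(x)\in Q(v)$ and $q'=e_W(x')\in Q(v')$. By conformal decomposition, $x'-x$ is a sum of at most $n$ circuits $z$ such that $x+z$ lies componentwise between $x$ and $x'$. For each of them, $q+Az\in Q(v\vee v')$. In particular, $S$ lies in a translate of $H'=\operatorname{span}\mathcal V_W$. If $H'=\{0\}$, take $P=S$.

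Otherwise let $\Theta$ contain two opposite normals, within $H'$, of each hyperplane of $H'$ spanned by members of $\mathcal V_W$. Define
$$P=\{z\in S+H':\ \theta z\le\max_{q'\in S}\theta q'\ \text{ for all }\theta\in\Theta\}.$$
This polyhedron is bounded, since $\Theta$ is symmetric and spans $H'$. It satisfies (a), since $d$ is fixed.

Fix $q\in S$. For each $\theta\in\Theta$, apply the above decomposition to $q$ and a maximizer of $\theta$ over $S$. This produces at most $n|\Theta|$ vectors $Az$, which we denote by $a_i$. Take $\nu\ge n|\Theta|$, and consider the zonotope $Z=\sum_i[0,1]a_i$.

Within $H'$, the set $Z$ is described by inequalities with normals in $\Theta$. To see this, add short segments in all the directions of $\mathcal V_W$. The facets of the resulting full-dimensional zonotope are parallel to hyperplanes spanned by its generators. Then let the lengths of the added segments tend to zero.

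By construction $\max_Z\theta\ge\max_S\theta-\theta q$ for all $\theta\in\Theta$. Therefore
$$P-q\subseteq Z\subseteq\nu\operatorname{conv}(\{0\}\cup\{a_i\}).$$
By Carathéodory's theorem, for $z\in P$ the vector $(z-q)/\nu$ is a convex combination of at most $d+1$ of these points. This gives (b).

*Setting (T).* Choose $z_0\in S$. Suppose that some linear function $\theta_i$ is constant on $z_0,\dots,z_{i-1}$ but not on $S$. Then choose $z_i\in S$ maximizing $|\theta_i(z_i-z_0)|$. The process stops with $z_0,\dots,z_r$, where $r\le d$.

Every point of $S$ has the form $z_0+\sum_i\alpha_i(z_i-z_0)$. Applying $\theta_i$ gives $|\alpha_i|\le1+\sum_{j>i}|\alpha_j|$. Hence
$$S\subseteq P:=z_0+\sum_{i=1}^r[-2^d,2^d](z_i-z_0),$$
and (a) holds.

Let $v$ be the join of the designs of $q,z_0,\dots,z_r$. Each of these points has a preimage bounded in absolute value by $2v$. Thus, for $z\in P$, we have $z-q=Ay$ with $|y|\le4(1+d2^d)v$. Now (b) holds with $\nu=4(1+d2^d)n/\delta$. ∎

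The use of a zonotope of edge directions in the first case follows an idea of Onn and Rothblum [10].

### 2.3 Boxes

A *box* on $W$ is a triple $(c,M,v)$ with $c+M\subseteq Q^+(v)$. Here $v$ is a design, and $M=\sum_i[-1,1]a_i$ has at most $d$ generators $a_i\in H_W$.

Put $C=4(d+1)(d+2)$. Let $0<\eta\le1$ be such that $1/\eta$ is polynomially bounded. Its value is fixed in (4) below and depends only on $n$, $d$ and $\varepsilon$.

**Lemma 2** *From a good list $\mathcal Y_W$ one can compute a list of boxes on $W$, in time polynomial in the input and $|\mathcal Y_W|$. Their number and encoding length are polynomially bounded, independently of $\mathcal Y_W$. One of them satisfies $q_W\in c+\eta M$ and $f(v)\le Cf_W$. If $|W|=1$, the factor $C$ can be replaced by $1$.*

**Proof.** Let $\beta$ be zero or a power of two not exceeding $4\sum_jf_j(u_j)$. Apply Lemma 1 to the members of $\mathcal Y_W$ of cost at most $\beta$, skipping the cases with $S=\emptyset$. For some $\beta\le4f_W$ we have $q:=q_W\in S$.

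Write $q=\sum_{i=0}^r\lambda_iz_i$ as a convex combination of affinely independent vertices of $P$, with all $\lambda_i>0$ and $\lambda_0\ge1/(d+1)$. The $\lambda_i$ have polynomial encoding length. By Lemma 1(b), for some join $v$ of at most $(d+1)(d+2)$ designs of cost at most $\beta$, the set $Q^+(v)$ contains the simplex with vertices $q+(z_i-q)/\nu$. This simplex contains
$$q+\sum_{i=1}^r[-1,1]\frac{\lambda_i}{d\nu}(z_i-z_0).$$

For $i\ge1$, round $\lambda_i$ down to a number $\tilde\lambda_i$ with $O(\log(2d\nu/\eta))$ significant bits, so that $\lambda_i-\tilde\lambda_i\le\eta\tilde\lambda_i/(2d\nu)$. Set
$$c=z_0+\sum_{i=1}^r\tilde\lambda_i(z_i-z_0),\qquad a_i=\frac{\tilde\lambda_i}{2d\nu}(z_i-z_0).$$
Then $q\in c+\eta M$ and $c+M\subseteq q+2M\subseteq Q^+(v)$.

There are polynomially many choices of $\beta$, the $z_i$ and the $\tilde\lambda_i$. To each pair $(c,M)$ obtained in this way, attach a cheapest join $v$ of at most $(d+1)(d+2)$ members of $\mathcal Y_W$ with $c+M\subseteq Q^+(v)$. Discard the pair if there is none. Containment is tested by linear programming at the vertices of $c+M$.

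If $|W|=1$, use in place of $P$ the segment or point $Q(v)$, for each breakpoint $v$. The above simplex then lies in $Q(v)$ for the breakpoint of cost $f_W$ used by $x^*$. ∎

## 3 The approximation scheme

Fix a window $I=(a_0,a_0+m]$ with $m\ge2$, and suppose that the boxes of all its proper subwindows have been computed. We construct a good list for $I$.

In this section "window" means a proper subwindow of $I$, and the positions of $I$ are renumbered $0,\dots,m$. Let $G_t=O_{a_0}+O_{a_0+t}$, so that $\dim G_t\le d$. Put $p_0=0$ and $p_t=q_{(0,t]}\in G_t$. For each window $W=(s,t]$, fix a box $(c_W,M_W,v_W)$ as in Lemma 2. Thus
$$p_t-p_s\in c_W+\eta M_W.\tag{2}$$

An object is *enumerable* if it belongs to a list that can be produced in polynomial time from the input and the box lists, without knowledge of $x^*$. Polynomially bounded integers and the boxes just fixed are enumerable. So is the result of a fixed polynomial-time computation on a constant number of enumerable objects. We apply this rule only to constant depth.

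We need the constants
$$K=\lceil4d^2C/\varepsilon\rceil,\qquad L_d=0,\qquad L_j=(K+1)(L_{j+1}+3)\ \ (0\le j<d),\qquad L=L_0,$$
and the parameters
$$J=d(2n)^{d+2},\quad\kappa=(d+2)n,\quad N=(2J(3n+2\kappa))^d,\quad\mu=\frac1{6ndN},\quad\Gamma=1+d\mu^{-d}.$$

A *spanner* of a finite family of vectors is a linearly independent subfamily that expresses every member with coefficients in $[-1,1]$. A basis of maximum volume is a spanner, by Cramer's rule. These are the barycentric spanners of [2].

### 3.1 Consistent assignments

An *assignment* gives a value in $G_t$ to some of the positions $t$. For $0\le\ell\le L$, it is *$\ell$-consistent* if, for every family $\mathcal S$ of at most $(2d+1)^\ell$ windows, it extends to values $g_t\in G_t$ at all positions with
$$g_t-g_s\in\Gamma^{L-\ell}M_W\qquad\text{for all }W=(s,t]\in\mathcal S.$$
We call $\ell$ the *order*. Consistency is preserved if we drop positions or lower the order. If a consistent assignment is defined at both ends of $W$, the difference of these two values lies in $\Gamma^LM_W$.

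**Lemma 3** *(a) A linear combination of $\ell$-consistent assignments on the same positions is $(\ell-1)$-consistent if the absolute values of its coefficients sum to at most $\Gamma$.*

*(b) An enumerable $\ell$-consistent assignment has an enumerable $(\ell-1)$-consistent extension to any two given positions.*

*(c) Let $B$ be a zonotope with at most $d$ enumerable generators. If an enumerable assignment has an $\ell$-consistent extension to a position $r$ with value in $B$, then it has an enumerable one.*

**Proof.** For (a), take the same linear combination of the extensions for each $\mathcal S$.

For (b), consider each family $\mathcal S$ of at most $(2d+1)^{\ell-1}$ windows. Let $P_{\mathcal S}$ be the polyhedron of pairs of values at the two positions that $\mathcal S$ permits at order $\ell-1$. These polyhedra lie in a space of dimension at most $2d$, and any $2d+1$ of them intersect. By Helly's theorem they all intersect.

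Let $y$ be the point of least Euclidean norm in the intersection. Apply Helly's theorem to the $P_{\mathcal S}$ together with the open ball of radius $\|y\|$ about the origin. It follows that $y$ is also the least-norm point of an intersection of at most $2d$ of the $P_{\mathcal S}$. Thus $y$ solves a convex quadratic program determined by the assignment and a constant number of boxes, and so it is enumerable.

For (c), use the same least-norm argument with $B$ added to the family. ∎

Let $R_t$ be the set of $g\in G_t$ for which the assignment "$0$ at position $0$ and $g$ at position $t$" is $L$-consistent. It is a polytope, since $(0,t]$ can be partitioned into at most two windows.

**Lemma 4** *For $1\le t\le m$, the vertices of $R_t$ are enumerable, and there is an enumerable point $\tilde p_t$ with $p_t-\tilde p_t\in2\eta R_t$.*

**Proof.** The polytope $R_t$ is an intersection of polyhedra, each of which is the projection of an enumerable system of constant size. A vertex is determined by at most $d$ of their inequalities, and is therefore enumerable.

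For each family $\mathcal S$ of at most $(2d+1)^L$ windows, consider the sequences $g_r\in G_r$ with $g_0=0$ whose differences satisfy (2) on $\mathcal S$. Their values at $t$ form a polyhedron containing $p_t$. Let $\tilde p_t$ be the least-norm point common to all these polyhedra. It is enumerable as in Lemma 3. For each $\mathcal S$, subtract a sequence through $\tilde p_t$ from $(p_r)$ and divide by $2\eta$. This shows that $(p_t-\tilde p_t)/(2\eta)\in R_t$. ∎

### 3.2 Choosing the windows

We must be able to correct an error in any direction of $R_t$. We carry each such direction along the horizon to a cheap window that can generate it. Carrying it creates new errors, which are treated in the same way. A dimension argument will stop this recursion after $d$ generations.

A *request* consists of a position $t\ge1$, a vector $y\in G_t$, a set $Z$ of positions not containing $t$, an *anchor* $a\in Z$, and an order $\ell$. We require that no member of $Z$ lies strictly between $a$ and $t$. We also require that the assignment $\varphi$ with value $0$ on $Z$ and $y$ at $t$ is $\ell$-consistent. The anchor may lie on either side of $t$.

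The requests of generation $0$ have $Z=\{0\}$, $a=0$ and $\ell=L$. For each $t$, their vectors $y$ form a spanner of the vertices of $R_t$.

Each request of generation less than $d$ will receive an interval of positions, called its *range*, and a *strand* of vectors $g_r\in G_r$ indexed by its range. For a given request, let
$$B_r=\mu\sum[-1,1]g_r,$$
where the sum is over the strands of its proper ancestors. In generation $0$ we have $B_r=\{0\}$. A request of generation $j<d$ is processed as follows.

1. *Range.* Put $\ell_i=\ell-i(L_{j+1}+3)$ for $0\le i\le K+1$. For $i\ge1$, consider $a$ and the positions strictly between $a$ and $t$. Let $s_i$ be the one closest to $t$ at which $\varphi$ has an $\ell_i$-consistent extension with value in $B_{s_i}$. The anchor qualifies, with value $0$. As $i$ increases, $s_i$ moves weakly towards $t$. The range consists of $t$ and the positions strictly between $s_1$ and $t$. The *span* is the set of columns between the positions $s_1$ and $t$.

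2. *Strand.* For each $r$ in the range, extend $\varphi$ to $r$ by Lemma 3(b), and call the value $g_r$. In particular $g_t=y$.

3. *Steps.* For each pair $r,r+1$ in the range, extend $\varphi$ to both positions by Lemma 3(b), with values $h$ and $h'$. Create two children of order $\ell_0-2$: one with vector $h-g_r$ at $r$, and one with vector $h'-g_{r+1}$ at $r+1$.

4. *Link.* Let $s_i'$ be the neighbour of $s_i$ in the direction of $t$. For $1\le i\le K$, let $W_i$ have ends $s_i$ and $s_{i+1}'$. If $s_i=s_{i+1}$ for some $i$, choose such an $i$, so that $W_i$ is a single column. Otherwise choose $i$ minimizing $f_{W_i}$. Call $W_i$ the *link window*. It is a proper subwindow of $I$, as $K\ge2$. By Lemma 3(c), extend $\varphi$ at order $\ell_i$ with a value $\lambda\in B_{s_i}$. Extend the result to $s'_{i+1}$ by Lemma 3(b), with value $h$. Create a child of order $\ell_i-2$ with vector $h-g_{s'_{i+1}}$ at $s'_{i+1}$.

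Every child has zero set $Z\cup\{t\}$ and anchor $t$. A child at position $t$ would have vector $0$ and is omitted. By Lemma 3(a), the children are requests of the stated orders.

All positions from a child to its anchor lie in the range of its parent. Hence the ranges are nested, and $B_r$ is defined wherever it is used. By downward induction on $j$, all orders used for a request and its descendants are at least $\ell-L_j$. In particular they are nonnegative.

All the vectors constructed are enumerable. Each generation has at most $J$ requests, and at most $J$ pairs $r,r+1$ are treated in step 3 for that generation.

**Lemma 5** *A request of generation $d$, with vector $y$ at position $r$, satisfies $y\in B_r$.*

**Proof.** Let $D_0,\dots,D_{d-1}$ be its ancestors and $D_d$ the request itself. For $j<d$ let $g^j$ be the strand vector of $D_j$ at $r$, and put $g^d=y$.

As $\dim G_r\le d$, there is a nontrivial relation $\sum_j\beta_jg^j=0$. Choose $k$ maximizing $|\beta_k|\mu^k$, and solve for $g^k$. This gives
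$$g^k-\sum_{j>k}\alpha_jg^j=\sum_{j<k}\alpha_jg^j=:\lambda,$$
where $|\alpha_j|\le\mu$ for $j<k$ and $|\alpha_j|\le\mu^{-d}$ for $j>k$. Thus $\lambda$ belongs to the set $B_r$ of $D_k$. If $k=d$, we are done.

Suppose that $k<d$, and use the notation of the construction for $D_k$. Its child $D_{k+1}$ has order $\ell_i-2$, where $i=0$ for a step and $i$ is the chosen index for the link. In both cases the position of this child lies strictly between $s_{i+1}$ and $t$. By nesting, so does $r$.

For $j>k$, the zero set of $D_j$ contains $Z\cup\{t\}$. Therefore the assignment "$0$ on $Z\cup\{t\}$ and $g^j$ at $r$" is consistent of order
$$\ell_i-2-L_{k+1}=\ell_{i+1}+1.$$
The extension of $\varphi$ with value $g^k$ at $r$ is also consistent of this order. Subtract from it $\alpha_j$ times the above assignment, for each $j>k$. By Lemma 3(a) and the choice of $\Gamma$, we obtain an $\ell_{i+1}$-consistent extension of $\varphi$ with value $\lambda\in B_r$ at $r$. This contradicts the choice of $s_{i+1}$. ∎

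We cannot afford all the link windows, so we select some of them. To do this we work in the formal direct sum $G_1\oplus\dots\oplus G_m$. Write $[g]_r$ for the vector $g$ placed in summand $r$, and put $[0]_0=0$. The *step vectors* of a request are the differences $[g_{r+1}]_{r+1}-[g_r]_r$ along its range.

For each generation $j<d$, form the family consisting of the vectors $[y]_t$ of its requests and $\kappa$ times each of their step vectors. Take a spanner of this family. A request is *selected* if its member of the family is in the spanner. Let $\mathcal T$ consist of all single columns and the link windows of the selected requests.

**Lemma 6** *Every column lies in at most $\omega=2d^2+1$ windows of $\mathcal T$, and*
$$\sum_{W\in\mathcal T,\ |W|\ge2}f_W\le\frac{4d^2}{K}f_I .$$

**Proof.** Suppose that $d+1$ selected requests of one generation have a position $r$ in their ranges. Their strand vectors at $r$ satisfy a linear relation whose largest coefficient has absolute value $1$. The same combination of their vectors $[y]_t$ is then a combination of at most $(d+1)n$ step vectors, with coefficients in $[-1,1]$. Its coordinates in the spanner are therefore at most $(d+1)n/\kappa<1$ in absolute value. But one of these coordinates is $\pm1$, a contradiction.

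Every column in the span of a request has an end in its range. Hence each column lies in at most $2d$ selected spans per generation, and in at most $2d^2$ altogether. A link window lies in the span of its request, which proves the first claim.

If a link window has at least two columns, then $s_1,\dots,s_{K+1}$ are distinct. The windows $W_1,\dots,W_K$ then cover each column at most twice. So the link window carries at most a fraction $2/K$ of the cost of $x^*$ on the span. Summing over the selected requests proves the second claim. ∎

Let the columns of $E_t$ form a spanner of all request vectors and strand vectors at position $t$. This matrix is enumerable and has at most $d$ columns. Define
$$U_t=\{E_t\xi_t:\|\xi_t\|_\infty\le2d\eta\},\qquad U_0=\{0\},\qquad\tilde p_0=0.$$
By Lemma 4 and the choice of generation $0$,
$$p_t-\tilde p_t\in U_t.\tag{3}$$
For a block vector $\xi=(\xi_1,\dots,\xi_m)$, write $E\xi=\sum_tE_t\xi_t$. A *move* of $W=(s,t]$ is a block vector $\zeta$ that vanishes outside blocks $s$ and $t$ and satisfies $E\zeta\in\Gamma^LM_W$. There is no block $0$.

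**Proposition 7** *One can choose at most $2d$ enumerable moves for each $W\in\mathcal T$, with entries in $[-2,2]$, such that*
$$\sum_\zeta(\zeta\cdot\xi)^2\ge\sigma\|\xi\|^2\quad\text{for all }\xi,\qquad\text{where }\sigma=\frac1{nd(24ndN)^2}.$$

**Proof.** Consider the vectors $[h']_{r+1}-[h]_r$ from step 3, for all requests, and the vectors $[h]_{s'_{i+1}}-[\lambda]_{s_i}$ from step 4, for the selected requests. Each $h$ or $h'$ is a strand vector plus at most one request vector, and $d\mu\le1$. In the coordinates given by the $E_t$, these vectors therefore have entries in $[-2,2]$. By consistency, they are moves of windows in $\mathcal T$.

Let $\Lambda$ be the convex hull of $0$, these vectors and their negatives. Define $X_j$ in the same way from the vectors $[y]_t$ of generation $j$, and $X$ from those of all generations.

A step vector of generation $j$ lies in $2X_{j+1}+\Lambda$. Hence every strand vector satisfies $[g_r]_r\in3n(X+\Lambda)$. For every request and every $\lambda\in B_r$, it follows that
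$$[\lambda]_r\in Y:=3nd\mu(X+\Lambda)=\frac{X+\Lambda}{2N}.$$
In particular $X_d\subseteq Y$, by Lemma 5.

For a selected request of generation $j$, write $s=s_i$ and $s'=s'_{i+1}$. Then
$$[y]_t=\big([y]_t-[g_{s'}]_{s'}\big)+[g_{s'}-h]_{s'}+\big([h]_{s'}-[\lambda]_s\big)+[\lambda]_s\in3n(X_{j+1}+\Lambda)+Y.$$
Expanding the other requests of generation $j$ in its spanner gives
$$X_j\subseteq J(3n+2\kappa)(X_{j+1}+\Lambda+Y).$$
By downward induction on $j$,
$$X\subseteq N(\Lambda+Y)=(N+\tfrac12)\Lambda+\tfrac12X.$$
Comparing support functions, we obtain $X\subseteq3N\Lambda$. Thus every column of every $E_t$, placed in summand $t$, lies in $12nN\Lambda$.

For each window, keep only a spanner of its moves, which has at most $2d$ members. Every unit coordinate vector is then a combination of the remaining moves whose coefficients have absolute sum at most $24ndN$. Hence $\|\xi\|_\infty\le24ndN\max_\zeta|\zeta\cdot\xi|$. The claim follows, since $\xi$ has at most $nd$ entries. ∎

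### 3.3 A shortest path formulation

Choose $1/\eta$ to be a polynomially bounded integer such that
$$\eta\Big(1+12d^2\omega\Gamma^L\sqrt{2nd/\sigma}\Big)\le1.\tag{4}$$
None of the other quantities in (4) depends on $\eta$ or on the boxes.

We now list the properties established above without reference to $x^*$. A *plan* consists of:

* points $\tilde p_t\in G_t$ and matrices $E_t$ with at most $d$ columns in $G_t$, which define the sets $U_t$ as above;
* a family $\mathcal T$ of windows that includes all single columns and covers each column at most $\omega$ times;
* for each $W\in\mathcal T$, a listed box $(c_W,M_W,v_W)$ and at most $2d$ moves.

These data must satisfy
$$c_W-(\tilde p_t-\tilde p_s)\in\eta M_W+U_s+U_t\qquad\text{for all }W=(s,t]\in\mathcal T,\tag{5}$$
$$\sum_\zeta(\zeta\cdot\xi)^2\ge\frac\sigma2\|\xi\|^2\qquad\text{for all }\xi.\tag{6}$$
The *length* of a plan is $\sum_{W\in\mathcal T}f(v_W)$. Its design is the columnwise maximum of the $v_W$, and costs at most the length.

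By (2), (3) and Proposition 7, the objects constructed from $x^*$ form a plan, which we call the *reference plan*. By Lemmas 2 and 6, its length is at most
$$f_I+\frac{4d^2C}{K}f_I\le(1+\varepsilon)f_I.$$

**Lemma 8** *The design $v$ of any plan satisfies $\tilde p_m+U_m\subseteq Q(v)$.*

**Proof.** Give weight $\theta_W=1/\omega$ to each window of $\mathcal T$ with at least two columns. Give each single column the weight that makes the total weight on that column equal to $1$. All weights are at least $1/\omega$.

For arbitrary $z_W\in M_W$, choose $x^W$ witnessing $c_W+z_W\in Q^+(v_W)$, and put $x_j=\sum_{W\ni j}\theta_Wx_j^W$. Since $\delta_W+\delta/n\le\delta_I$, we have $-\delta_Iv\le x\le(1+\delta_I)v$. Moreover
$$e_I(x)=\sum_W\theta_W(c_W+z_W).$$

Now let $q\in\tilde p_m+U_m$. By telescoping, $\sum_{W=(s,t]}\theta_W(\tilde p_t-\tilde p_s)=\tilde p_m$. The windows ending at a given position have total weight at most $1$, and so do those starting there. Hence (5) gives
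$$\sum_W\theta_Wc_W-q=\sum_W\theta_Wz_W'+E\xi,\qquad z_W'\in\eta M_W,\quad\|\xi\|_\infty\le6d\eta.$$
By (6), we can write $\xi=\sum_\zeta\alpha_\zeta\zeta$ with
$$\|\alpha\|\le\sqrt{2/\sigma}\,\|\xi\|\le6d\eta\sqrt{2nd/\sigma}.$$
Thus $E\xi=\sum_Wz_W''$ with $z_W''\in12d^2\eta\Gamma^L\sqrt{2nd/\sigma}\,M_W$.

Take $z_W=-z_W'-z_W''/\theta_W$. It lies in $M_W$ by (4), and it gives $e_I(x)=q$. ∎

**Lemma 9** *A good list for $I$ can be computed from the box lists in polynomial time.*

**Proof.** Only condition (6) involves the whole of $I$. We first replace it by local conditions.

For $0<t<m$, let $S_t$ be the set of nonzero left ends of the windows of $\mathcal T$ that contain column $t+1$. Put $S_0=S_m=\emptyset$. Then $|S_t|\le\omega$ and $S_t\subseteq S_{t-1}\cup\{t\}$. Define
$$F_t(\xi)=\sum(\zeta\cdot\xi)^2-\sigma\|\xi_t\|^2,$$
where the sum is over the moves of the windows with right end $t$. This form depends only on the blocks in $S_{t-1}\cup\{t\}$.

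For the reference plan, $\sum_tF_t\ge0$ by Proposition 7. Let $\Phi_t(\xi_{S_t})$ be the infimum of $F_1+\dots+F_t$ over the blocks outside $S_t$. Setting those blocks to zero bounds $\Phi_t$ above by a polynomial multiple of $\|\xi_{S_t}\|^2$. For a lower bound, note that $F_1+\dots+F_t\ge-(F_{t+1}+\dots+F_m)$, and set the blocks after $t$ to zero. The right-hand side then depends only on $\xi_{S_t}$, and has polynomially bounded coefficients.

Thus $\Phi_t$ is a quadratic form with polynomially bounded coefficients. It satisfies $\Phi_0=\Phi_m=0$ and $\Phi_{t-1}+F_t\ge\Phi_t$. Round its coefficients to a grid of inverse polynomial spacing, obtaining $\tilde\Phi_t$ with $|\tilde\Phi_t-\Phi_t|\le\sigma\|\xi_{S_t}\|^2/(4n)$. The forms $\tilde\Phi_t$ are enumerable, and
$$\tilde\Phi_{t-1}+F_t-\tilde\Phi_t+\frac\sigma{2n}\|\xi_{S_{t-1}\cup\{t\}}\|^2\ge0\qquad(1\le t\le m),\tag{7}$$
with $\tilde\Phi_0=\tilde\Phi_m=0$. Conversely, for any data, summing the inequalities (7) gives (6).

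Now construct a layered graph. A node in layer $t$ specifies:

* at most $\omega$ windows containing column $t$, including $(t-1,t]$;
* their boxes and moves;
* one pair $(\tilde p_r,E_r)$ for each nonzero end $r$ of these windows;
* the forms $\tilde\Phi_{t-1}$ and $\tilde\Phi_t$.

The windows in a node determine $S_{t-1}$ and $S_t$. All the data range over the polynomial lists given by enumerability. We keep a node if its moves are valid and it satisfies (5) and (7). Each of these tests has constant dimension.

Join a node of layer $t$ to a node of layer $t+1$ if they have the same windows containing both columns, and agree on all common data. The length of a node is the sum of $f(v_W)$ over its windows with right end $t$.

Every path through all the layers gives a plan of the same length, and the reference plan gives such a path. For each reachable node of the last layer, compute a shortest path to it, and put the design of that plan in $\mathcal Y_I$.

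Consider the last node of the reference plan. The design $v$ stored for it has cost at most $(1+\varepsilon)f_I$. Its plan has the same $\tilde p_m$ and $U_m$ as the reference plan. By (3) and Lemma 8, $q_I=p_m\in Q(v)$. ∎

This completes the construction.

**Theorem 10** *Fix $w$ and $\varepsilon>0$. In either setting (E) or (T), one can compute in polynomial time a design $v$ and a vector $x$ such that*
$$f(v)\le(1+\varepsilon)\mathrm{OPT},\qquad Ax=b,\qquad-\delta v\le x\le(1+\delta)v.$$
*In setting (E), $x$ is feasible for (1) and costs at most $(1+\varepsilon)\mathrm{OPT}$.*

**Proof.** Process the $O(n^2)$ windows in order of length, alternating Lemmas 9 and 2. By Lemma 2, a single polynomial bounds the sizes of all box lists, whatever the sizes of the lists $\mathcal Y_W$. Hence a single polynomial bounds all the lists $\mathcal Y_W$, and the total time is polynomial.

For the whole horizon, $q_{(0,n]}=0$. Choose a cheapest design $v$ in its list with $0\in Q(v)$, and find $x$ by linear programming. ∎

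Setting (T) is statement (iii) of the introduction.

## 4 Lot-sizing with gains and side constraints

A *generalized network matrix* has at most two nonzero entries in each column. If there are two, they are $1$ and $-\gamma$, and $\gamma>0$ is the *gain* of the column.

**Theorem 11** *Fix $w$, $\varepsilon>0$ and $k$. A feasible solution of (1) of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found*

*(a) in polynomial time, if $A$ is a generalized network matrix with at most $k$ distinct gains;*

*(b) in time polynomial in the input length and $\Delta$, if $A$ is integer with all subdeterminants at most $\Delta$ in absolute value.*

**Proof.** By Theorem 10, it suffices to construct direction lists. Call a row a *boundary row* of $W$ if it is open at an end of $W$, and an *inner row* otherwise. The circuits of $W$ are the minimal dependencies among its columns restricted to the inner rows.

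(a) Suppose that the support of a circuit $z$ meets $p$ inner rows. It then has at most $p+1$ columns, and it meets each of these rows at least twice. Hence its columns have at most two nonzero entries in boundary rows. If they have at most one, $Az$ is a multiple of a unit vector.

If they have two, then every column of the support has two nonzero entries, and each of the $p$ inner rows is met exactly twice. By minimality, the support is a path between two boundary rows, which may coincide. Therefore $Az$ is a multiple of $\mathbf 1_i\pm\gamma_1^{a_1}\cdots\gamma_k^{a_k}\mathbf 1_{i'}$. Here $\mathbf 1_i$ and $\mathbf 1_{i'}$ are unit vectors of boundary rows, and the exponents are integers of absolute value at most $n$. There are polynomially many such vectors, each of polynomial encoding length.

(b) By Cramer's rule, a multiple $z$ of any circuit is integer with entries at most $\Delta$ in absolute value. Then $\|Az\|_\infty\le n\Delta^2$. So the integer vectors of $H_W$ satisfying this bound form a direction list, of size at most $(2n\Delta^2+1)^d$. ∎

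Consider now a fixed number of stocks $i$ and a fixed number of activities $a$. Each activity draws on at most one stock and feeds at most one other. With given initial stocks, the model is

$$\begin{aligned}
\min\ &\sum_{i,t}(h_{it}s_{it}+c_{it}w_{it})+\sum_{a,t}(p_{at}x_{at}+q_{at}y_{at})\\
\text{subject to }\ &\alpha_is_{i,t-1}+\sum_{a\text{ into }i}\gamma_ax_{at}=d_{it}+\sum_{a\text{ out of }i}x_{at}+s_{it},\\
&0\le x_{at}\le C_{at}y_{at},\qquad0\le s_{it}\le u_{it}w_{it},\qquad y_{at},w_{it}\in\{0,1\}.
\end{aligned}$$

The retention rates $\alpha_i$ and the yields $\gamma_a$ are arbitrary positive rationals that do not vary with time. Demands, capacities, stock bounds and nonnegative costs may vary arbitrarily. A shared machine is represented by a stock with $u_{it}=0$. The activity that feeds it carries the joint capacity and the joint set-up cost. With one stock, one activity, unit gains and constant capacity, we recover the constraints of the problem *LS-CC-SVUB* of [5].

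If the variables are ordered by period, the width is at most twice the number of stocks. Theorem 11(a) therefore gives a polynomial-time approximation scheme for this model.

With unit gains the matrix is totally unimodular. Suppose that we add $k$ linear constraints on $(x,s)$, such as emission caps over the horizon, with integer coefficients at most $U$ in absolute value and arbitrary right-hand sides. After slack variables are introduced, the width grows by at most $k$, and the subdeterminants are at most $(nU)^k$. Theorem 11(b) gives a scheme when $k$ is fixed and $U$ is polynomially bounded.

For general bills of materials, shared warehouses or time-varying gains, Theorem 10 applies in setting (T), provided that the number of constraints per period is fixed.

The dependence of the exponent on $\varepsilon$ cannot be removed. The argument is that of Kulik and Shachnai [9] for the two-dimensional knapsack problem.

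**Proposition 12** *Unless $\mathrm{FPT}=\mathrm W[1]$, there is no function $g$ for which (1) has an approximation scheme with running time $g(\varepsilon)$ times a fixed polynomial. This holds even for two items with a joint set-up and unit gains.*

**Proof.** Deciding whether exactly $k$ of the positive integers $a_1,\dots,a_T$ sum to $\tau$ is W[1]-hard with parameter $k$ [6]. Take an integer $B>\max\{\tau,a_1,\dots,a_T\}$. In period $t$, a joint set-up of cost $1$ allows production of at most $a_t$ units of the first item and $B-a_t$ units of the second. The only demands are $\tau$ and $kB-\tau$, in the last period, and all other costs are zero.

Every solution needs at least $k$ set-ups. Exactly $k$ suffice if and only if the corresponding $a_t$ sum to $\tau$. A scheme run with $\varepsilon=1/(k+1)$ decides this. ∎

## 5 Concluding remarks

The main question left open is whether exact feasibility can be obtained for every rational matrix of fixed width. Direction lists and the tolerance $\delta$ are needed only to construct the envelope of Lemma 1. The argument of §3 makes no assumption on the matrix beyond its width.

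The exponents of our running times grow very quickly with $w$ and $1/\varepsilon$, so the schemes are of theoretical interest only. Also, the layered graph of §3.3 depends on the costs and describes only some of the solutions, so it does not give a relaxation of the convex hull. It would be useful to know whether these models have linear relaxations of polynomial size with integrality gap $1+\varepsilon$.
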